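\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Generating fixed-time stable systems with bounded velocity:\\ an integral criterion and a sharp threshold for gradient-like systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

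\begin{document}
\maketitle

\begin{abstract}
A globally asymptotically stable system can be made fixed-time stable, with a predefined Upper Bound of the Settling Time (\textit{UBST}), by multiplying its vector field by a gain that depends either on time or on a Lyapunov function. These gains are in general unbounded. This paper studies when they can be chosen so that the velocity stays bounded, uniformly over the initial conditions near the origin. For continuous vector fields that are $C^1$ outside the origin, such a time-varying gain exists if and only if the worst-case speed of the original system is integrable in time. For analytic or semialgebraic vector fields, the same condition characterizes when the autonomous construction can have a continuous right-hand side. The condition is shown to hold, in every dimension, for systems that satisfy the angle and comparability conditions with respect to a $C^4$ energy whose \L{}ojasiewicz exponent is less than $7/8$. This threshold is sharp: both constructions fail for the gradient flow of $y_1^8-y_1^2y_2^3+y_2^4$. Explicit gains are given to illustrate the results.
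\end{abstract}

\section{Introduction}

Finite-time stability \citep{BB} with a settling time bounded over all initial conditions is known as fixed-time stability \citep{Polyakov}. It is used when an algorithm has to meet a deadline, for instance in regulation \citep{Song}, online differentiation \citep{AL20} and continuous-time optimization \citep{GP}.

A convenient way to obtain this property is to keep the orbits of an asymptotically stable system and traverse them faster. \citet{AL21} gave two constructions of this kind within one framework. In the autonomous one, the vector field is multiplied by a function of a Lyapunov function. In the non-autonomous one, it is multiplied by a function of time, so that the components of a networked system only need to share a clock. Both have a parameter $T_c$ as an \textit{UBST}.

In either case, a gain that typically tends to infinity multiplies a vector field that tends to zero. Their product is the velocity that has to be implemented. In Theorem~3.12 of \citet{AL21}, its continuity in the state is a hypothesis. The authors point out that this hypothesis may fail for a poor choice of the design functions, and they give a valid choice for linear systems in their Corollary~3.13. This suggests the following question. \emph{For which systems can the design functions be chosen so that the velocity is bounded, and is the answer the same for the two constructions?}

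To our knowledge, this question has not been addressed. \citet{OJ} rescale exponentially stable systems by powers of the norm of the vector field, and \citet{Garg} does so under a uniform definiteness condition on the Jacobian. \citet{Betti} discuss the arrival speed of rescaled gradient flows at a nondegenerate minimum. Known limitations of time-varying gains concern robustness and performance \citep{AL23} or the size of the gain itself \citep{AbdelAal}. At a degenerate equilibrium, the \L{}ojasiewicz inequality controls the energy and the length of the trajectories \citep{Loj,CHJ,BDLM}. As shown below, finite length does not settle the question. What matters is the speed at a given time, maximized over the initial conditions.

\textbf{Contributions:}
For continuous vector fields that are $C^1$ outside the origin, we prove that the non-autonomous construction can have bounded velocity exactly when this worst-case speed is integrable. The same criterion governs the autonomous construction if the gain is monotone near the origin, or if the vector field is analytic or semialgebraic (Theorem~\ref{th:main}). We then consider systems that satisfy the angle and comparability conditions with respect to a $C^4$ energy with \L{}ojasiewicz exponent $\theta\in(1/2,1)$. For these, we prove that the worst-case speed at time $\tau$ is
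\[
O\big(\tau^{-\min\{\theta,\,3/4\}/(2\theta-1)}\big),
\]
which is integrable for $\theta<7/8$ (Theorem~\ref{th:rate}). The estimate obtained from the classical energy decay has $1/2$ in place of $\min\{\theta,3/4\}$ and covers no degenerate minimum. Finally, planar polynomial gradient flows show that $7/8$ cannot be improved, and that the rate is attained for $\theta=1-1/(4k)$, $k=2,3,\dots$ (Theorem~\ref{th:sharp}).

\textbf{Notation:}
$\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ are the Euclidean inner product and norm, and matrices carry the induced norm. $\nabla U$ and $\nabla^2U$ are the gradient and Hessian of $U$. A function is $C^{k,1}$ if its derivatives of order $k$ are locally Lipschitz. A \emph{density} is a continuous function $\Phi:(0,\infty)\to(0,\infty)$ with $\int_0^\infty\Phi(z)\,dz=1$. The letter $C$ denotes positive constants that may change from line to line.

\section{Preliminaries}

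Consider the base system
\begin{equation}\label{eq:base}
\frac{dy}{d\tau}=-g(y),\qquad y\in\R^n.
\end{equation}

\begin{assumption}\label{as:base}
The map $g:\R^n\to\R^n$ is continuous, it is $C^1$ on $\R^n\setminus\{0\}$, and the origin is a globally asymptotically stable equilibrium of \eqref{eq:base}.
\end{assumption}

Solutions are then unique in forward time, and we denote them by $y(\tau;y_0)$. A \emph{Lyapunov function} is a continuous, positive definite, radially unbounded function $V$ that is $C^1$ outside the origin and satisfies $\dot V:=-\ip{\nabla V}{g}\le0$ there. By the converse theorem of \citet{Kurzweil}, there is one with $\dot V<0$ outside the origin. In particular, the origin attracts bounded sets uniformly.

\begin{definition}(Fixed-time stability, \citealp{Polyakov})
The \emph{settling time} $T(x_0)\in[0,\infty]$ is the time at which the solution starting from $x_0$ at $t=0$ reaches the origin. An asymptotically stable system is \emph{fixed-time stable with $T_c$ as an UBST} if $T(x_0)\le T_c$ for every $x_0\in\R^n$.
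\end{definition}

\subsection{Time-scale transformations}

We recall the two constructions of \citet{AL21}. The constant $T_c>0$ is fixed, and time is measured from the initial instant.

\begin{definition}(Non-autonomous design)
Let $\Phi$ be a density and $\psi(\tau)=T_c\int_0^\tau\Phi(\xi)\,d\xi$. The associated design is
\begin{equation}\label{eq:nonaut}
\dot x=-\frac1{T_c}\Psi(t)g(x),\qquad \Psi(t)=\frac1{\Phi(\psi^{-1}(t))}\quad\text{for }0<t<T_c,
\end{equation}
with $\Psi(t)=1$ for $t\ge T_c$.
\end{definition}

Its solutions satisfy
\begin{equation}\label{eq:vel}
x(\psi(\tau))=y(\tau;x_0),\qquad \norm{\dot x(\psi(\tau))}=\frac{\norm{g(y(\tau;x_0))}}{T_c\,\Phi(\tau)},
\end{equation}
and vanish for $t\ge T_c$.

\begin{definition}(Autonomous design)
Let $\Phi$ be a density, and let $V$ be a Lyapunov function with $\dot V\le-\Hc(V)$ outside the origin, where $\Hc:(0,\infty)\to(0,\infty)$ is continuous. The associated design is
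\begin{equation}\label{eq:aut}
\dot x=-\frac1{T_c}\Psi(V(x))g(x),\qquad \Psi(z)=\frac1{\Phi(z)\Hc(z)},
\end{equation}
where the right-hand side is set to zero at $x=0$.
\end{definition}

Along its nonzero solutions, $T_c\int_0^{V(x)}\Phi(z)\,dz$ decreases at least at unit rate. Hence, both designs are fixed-time stable with $T_c$ as an \textit{UBST}.

\begin{definition}(Bounded and vanishing velocity)
A design has \emph{bounded velocity} if there is a neighborhood $K$ of the origin such that
\[
\sup\{\norm{\dot x(t)}:\ x_0\in K,\ 0<t<T(x_0)\}<\infty.
\]
A non-autonomous design has \emph{vanishing velocity} if this holds for every bounded $K$ and, in addition, $\dot x(t)\to0$ as $t\to T_c^-$, uniformly for $x_0$ in bounded sets.
\end{definition}

For \eqref{eq:aut}, bounded velocity means that the right-hand side is bounded near the origin.

\begin{remark}
\citet{AL21} impose some further conditions. The function $\Hc$ is locally Lipschitz with $\Hc(0^+)=0$, the density in \eqref{eq:aut} is infinite at zero, and the density in \eqref{eq:nonaut} is non-increasing or locally Lipschitz. The designs constructed below satisfy these conditions, and the impossibility results do not use them.
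\end{remark}

\section{Main Results}

\subsection{The speed envelope and the existence of designs with bounded velocity}

The \emph{speed envelope} of \eqref{eq:base} on a bounded neighborhood $K$ of the origin is
\[
E_K(\tau)=\sup\{\norm{g(y(s;y_0))}:\ y_0\in K,\ s\ge\tau\}.
\]
It is finite and non-increasing. If $K$ is forward invariant, it suffices to take $s=\tau$ in the supremum.

\begin{lemma}\label{le:K}
Under Assumption~\ref{as:base}, for any bounded neighborhoods $K,K'$ of the origin there is $\tau_0\ge0$ such that $E_{K'}(\tau+\tau_0)\le E_K(\tau)$ for all $\tau\ge0$. Consequently, neither the integrability of $E_K$ nor the value of
\[
\ell=\limsup_{\tau\to\infty}\tau E_K(\tau)\in[0,\infty]
\]
depends on $K$.
\end{lemma}
\begin{proof}
By uniform attraction, there is $\tau_0$ with $y(\tau_0;y_0)\in K$ for all $y_0\in K'$. This gives the inequality. The last claim follows by exchanging the roles of $K$ and $K'$.
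\end{proof}

Some statements use the following condition. By Proposition~\ref{pr:tame}, it holds whenever $g$ is real analytic or semialgebraic in a neighborhood of the origin.

\begin{assumption}\label{as:tame}
The function $\norm{g}$ has no local maximum in some punctured neighborhood of the origin.
\end{assumption}

\begin{theorem}\label{th:main}(Characterization of the systems that admit a design with bounded velocity)
Under Assumption~\ref{as:base}, the following statements are equivalent.
\begin{enumerate}
\item[(1)] $\int_0^\infty E_K(\tau)\,d\tau<\infty$.
\item[(2)] Some non-autonomous design has bounded velocity.
\item[(3)] Some non-autonomous design has vanishing velocity.
\item[(4)] Some autonomous design, with $\Psi$ non-increasing near zero, has bounded velocity.
\item[(5)] Some autonomous design, with $\Psi$ non-increasing near zero, has a continuous right-hand side.
\end{enumerate}
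If Assumption~\ref{as:tame} also holds, the equivalence remains true without the monotonicity requirement in (4) and (5).
\end{theorem}
\begin{proof}
The implications $(3)\Rightarrow(2)$ and $(5)\Rightarrow(4)$ are immediate.

\emph{$(2)\Rightarrow(1)$.} Let $K$ be a small sublevel set of a Lyapunov function. It is forward invariant, so \eqref{eq:vel} gives $E_K\le C\Phi$.

\emph{$(4)\Rightarrow(1)$.} For small $v_0>0$ we have $\norm{g}\le C/\Psi(V)$ on $K\setminus\{0\}$, where $K=\{V\le v_0\}$. Let $\mu(v)=\max_{V\le v}\norm{g}$. If $\Psi$ is non-increasing on $(0,v_0]$, then
\begin{equation}\label{eq:mu}
\mu(v)\le C/\Psi(v)=C\,\Phi(v)\Hc(v),\qquad 0<v\le v_0.
\end{equation}
Under Assumption~\ref{as:tame} and for small $v_0$, the maximum defining $\mu(v)$ is attained on $\{V=v\}$. In that case \eqref{eq:mu} holds without monotonicity.

Define $w(\tau)$ by $\int_{w(\tau)}^{v_0}dz/\Hc(z)=\tau$, and extend it by zero if it reaches zero. Then $V(y(\tau;y_0))\le w(\tau)$ for $y_0\in K$, and so $E_K(\tau)\le\mu(w(\tau))$. Therefore,
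\[
\int_0^\infty E_K\,d\tau\le C\int_{\{w>0\}}\Phi(w)\Hc(w)\,d\tau=C\int_0^{v_0}\Phi(z)\,dz\le C.
\]

\emph{$(1)\Rightarrow(3)$.} Take a Lyapunov function $W$ with $\dot W<0$ outside the origin. The function $v\mapsto\max_{W\le v}\norm{g}$ is non-decreasing and tends to zero as $v\to0$. It is therefore majorized by a homeomorphism of $[0,\infty)$ that is smooth, with positive derivative, on $(0,\infty)$. After composing $W$ with this homeomorphism, we may assume that $\norm{g}\le W$. Put
\[
K=\{W\le1\},\qquad r(s)=E_K(s/2)+e^{-s/2}.
\]
By Proposition~\ref{pr:major}, there is a non-increasing Lipschitz density $m$ with $r(s)/m(s)\to0$ as $s\to\infty$. By Lemma~\ref{le:K}, every bounded neighborhood $K'$ satisfies $E_{K'}(\tau)\le r(\tau)$ for large $\tau$. Hence, by \eqref{eq:vel}, the design \eqref{eq:nonaut} with $\Phi=m$ has vanishing velocity.

\emph{$(1)\Rightarrow(5)$.} Keep $W$, $K$, $r$ and $m$. We use the time elapsed since crossing a level set as a coordinate, as in \citet{GSW}. Since $\dot W$ is bounded away from zero on compact sets that exclude the origin, the orbit of each $y\ne0$ crosses $\{W=1\}$ exactly once, and transversally. Let $\sigma(y)$ be the signed time from the crossing point to $y$. By the implicit function theorem, $\sigma$ is $C^1$. Moreover, $\dot\sigma=1$, and $\sigma\ge0$ exactly on $K\setminus\{0\}$. Define
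\[
V=We^{-\sigma},\qquad V(0)=0.
\]
Then $V\le W$ on $K$, $V\ge W$ outside $K$, and $\dot V\le-V$. Thus, $V$ is a Lyapunov function and we may take $\Hc(z)=z$.

Suppose that $V(y)=e^{-s}$ with $s\ge0$. Then $W(y)\le e^{-s/2}$ or $\sigma(y)\ge s/2$. In the first case $\norm{g(y)}\le e^{-s/2}$, and in the second $\norm{g(y)}\le E_K(s/2)$. Hence, $\norm{g(y)}\le r(s)$. With $\gamma=1+m(0)$, let
\[
\Phi(z)=\frac{m(\log(1/z))}{\gamma z}\quad\text{for }z\le1,\qquad \Phi(z)=\frac{m(0)}{\gamma z^2}\quad\text{for }z\ge1.
\]
This is a density, and $\Phi(0^+)=\infty$ because $e^{s/2}m(s)\to\infty$. The gain $\Psi(z)=\gamma/m(\log(1/z))$ is non-increasing on $(0,1]$. Finally, $\Psi(V(y))\norm{g(y)}\le\gamma\,r(s)/m(s)$, which tends to zero as $y\to0$.
\end{proof}

Example~\ref{ex:scalar} shows that Assumption~\ref{as:tame} cannot be omitted from the last statement of the theorem.

The autonomous design relies on the inequality $\dot V\le-\Hc(V)$, which may be conservative. The next result shows that, when $\ell>0$, a sharper estimate of the settling time would not help.

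\begin{proposition}\label{pr:any}
Let Assumptions~\ref{as:base} and~\ref{as:tame} hold, and let $\ell>0$. Let $V$ be any Lyapunov function, and let $\Psi:(0,\infty)\to(0,\infty)$ be any continuous function such that $\Psi(V(x))g(x)\to0$ as $x\to0$. Then the settling time of $\dot x=-\Psi(V(x))g(x)$ has no finite upper bound on any neighborhood of the origin.
\end{proposition}
\begin{proof}
Fix $\varepsilon>0$. As in the proof of \eqref{eq:mu}, for all sufficiently small $v_0$ we have $\mu(v)\le\varepsilon/\Psi(v)$ on $(0,v_0]$. Let $x_0\in K=\{V\le v_0\}$ and $y(s)=y(s;x_0)$, and suppose that $y(\tau)\ne0$. For $s\le\tau$ we have $\norm{g(y(\tau))}\le\mu(V(y(s)))$. Integration over $s$ gives
\[
\tau\norm{g(y(\tau))}\le\varepsilon\int_0^\tau\frac{ds}{\Psi(V(y(s)))}\le\varepsilon\,T(x_0),
\]
because the integral is the time that the scaled system needs to reach $y(\tau)$. Hence, $\sup_KT\ge\ell/\varepsilon$. Both $\varepsilon$ and $K$ can be taken arbitrarily small.
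\end{proof}

\subsection{Lyapunov analysis of the speed envelope}

We now give a test for integrability that does not require knowledge of the solutions.

\begin{assumption}\label{as:grad}
On a neighborhood of the origin there is a positive definite $C^4$ function $U$ such that, for some $c>0$,
\begin{equation}\label{eq:angle}
\ip{\nabla U}{g}\ge c\,\big(\norm{\nabla U}^2+\norm{g}^2\big).
\end{equation}
\end{assumption}

Inequality \eqref{eq:angle} combines the angle and comparability conditions used for gradient-like systems \citep{CHJ,BCF}. It forces $c\le1/2$. It holds for $g=A(y)\nabla U$ whenever $A$ is bounded and $A+A^T$ is uniformly positive definite.

We use the following theorem of \citet{FP}, of which a detailed proof is given by \citet{Guan}: \emph{a nonnegative, compactly supported $C^{3,1}$ function on $\R^n$ is a finite sum of squares of $C^{1,1}$ functions.} The next lemma limits how much a trajectory can accelerate while its energy is small.

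\begin{lemma}\label{le:speed}(Uniform speed estimate)
Under Assumptions~\ref{as:base} and~\ref{as:grad}, there are arbitrarily small compact, forward invariant neighborhoods $K$ of the origin such that
\begin{equation}\label{eq:speed}
\norm{g(y(\tau;y_0))}^2\le C\Big(\frac{U(y_0)}{\tau}+U(y_0)^{3/2}\Big)\qquad\text{for all }y_0\in K,\ \tau>0,
\end{equation}
with $C$ independent of $y_0$ and $\tau$.
\end{lemma}
\begin{proof}
Let $B$ be a small closed ball centered at the origin. Let $K=\{y\in B:U(y)\le u_0\}$, where $0<u_0<\min_{\partial B}U$. This set is forward invariant by \eqref{eq:angle}. Multiply $U$ by a nonnegative cutoff function equal to one near $B$, and apply the Fefferman--Phong theorem. This gives
\[
U=\tfrac12\norm{\phi}^2,\qquad \nabla U=J^T\phi\qquad\text{on }B,
\]
where $\phi$ takes values in some $\R^N$ and its Jacobian $J$ has a Lipschitz constant $L$ on $B$.

\emph{Step 1: freezing the Jacobian.} Fix $y_0\in K\setminus\{0\}$ and $\tau>0$, and put
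\[
y(s)=y(s;y_0),\qquad F=U(y_0),\qquad \Delta=\min\{\tau,F^{-1/2}\}.
\]
From now on, functions of the state are evaluated at $y(s)$ with $s\in[\tau-\Delta,\tau]$. By \eqref{eq:angle}, $\int_0^\infty\norm{g}^2ds\le F/c$. The Cauchy--Schwarz inequality then gives
\[
\norm{y(s)-y(\tau)}\le(\Delta F/c)^{1/2}\le c^{-1/2}F^{1/4}.
\]
Let $J_0=J(y(\tau))$. Since $\norm{\phi}\le\sqrt{2F}$, we obtain
\begin{equation}\label{eq:eta}
\norm{J-J_0}\,\norm{\phi}\le\eta:=L\sqrt{2/c}\;F^{3/4}.
\end{equation}
Multiplying $\phi$ by a constant orthogonal matrix changes neither $U$ nor $L$. We may therefore assume that $J_0J_0^T=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, with $0\le\lambda_1\le\dots\le\lambda_N$.

\emph{Step 2: a triangular system of inequalities.} For $1\le i\le N+1$, define
\[
Q_i=\frac12\sum_{j\ge i}\phi_j^2,\qquad S_i=\sum_{j<i}\lambda_j\phi_j^2.
\]
Let $i\le N$ and $\phi^{<i}=(\phi_1,\dots,\phi_{i-1},0,\dots,0)^T$. Then $\norm{J_0^T\phi^{<i}}^2=S_i$. Using $d\phi/ds=-Jg$, \eqref{eq:angle} and \eqref{eq:eta}, we find
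\begin{align*}
\frac{dQ_i}{ds}&=-\ip{\nabla U}{g}+\ip{J^T\phi^{<i}}{g}\\
&\le-c\norm{\nabla U}^2-c\norm{g}^2+(\sqrt{S_i}+\eta)\norm{g}
\le-c\norm{\nabla U}^2+\frac{S_i+\eta^2}{2c}.
\end{align*}
The ordering of the $\lambda_j$ and \eqref{eq:eta} give $2\lambda_iQ_i\le\norm{J_0^T\phi}^2\le2\norm{\nabla U}^2+2\eta^2$. Since $c\le1/(2c)$ and $\phi_i^2\le2Q_i$, it follows that
\begin{equation}\label{eq:tri}
\frac{dQ_i}{ds}\le-c\lambda_iQ_i+\frac{S_i+\eta^2}{c},\qquad S_{i+1}\le S_i+2\lambda_iQ_i.
\end{equation}

\emph{Step 3: induction from the slow to the fast components.} For $1\le i\le N+1$, put
\[
\tau_i=\tau-\Delta+\frac{(i-1)\Delta}{N},\qquad R_i=\eta^2+\max_{[\tau_i,\tau]}S_i.
\]
Let $i\le N$ and $s\in[\tau_{i+1},\tau]$. Integrate the first inequality in \eqref{eq:tri} from $\tau_i$, where $Q_i\le F$. This gives
\[
\lambda_iQ_i(s)\le\lambda_ie^{-c\lambda_i\Delta/N}F+\frac{R_i}{c^2}\le\frac{NF}{c\Delta}+\frac{R_i}{c^2},
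\]
which also holds trivially if $\lambda_i=0$. The second inequality in \eqref{eq:tri} now yields
\[
R_{i+1}\le\Big(1+\frac2{c^2}\Big)R_i+\frac{2NF}{c\Delta}.
\]
Since $R_1=\eta^2$, we get $R_{N+1}\le C(\eta^2+F/\Delta)$, where $C$ depends only on $c$ and $N$.

At $s=\tau$ we have $J=J_0$, so $\norm{\nabla U(y(\tau))}^2=S_{N+1}(\tau)\le R_{N+1}$. Finally, $\norm{g}\le\norm{\nabla U}/c$ by \eqref{eq:angle}, and $F/\Delta\le F/\tau+F^{3/2}$. This proves \eqref{eq:speed}.
\end{proof}

\begin{theorem}\label{th:rate}(Lyapunov condition for the existence of designs with bounded velocity)
Let Assumptions~\ref{as:base} and~\ref{as:grad} hold. Suppose that, for some $b>0$ and $\theta\in(1/2,1)$, the \L{}ojasiewicz inequality
\begin{equation}\label{eq:loj}
\norm{\nabla U}\ge b\,U^\theta
\end{equation}
holds near the origin. Then, for every bounded neighborhood $K$ of the origin,
\begin{equation}\label{eq:beta}
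E_K(\tau)=O(\tau^{-\beta})\quad\text{as }\tau\to\infty,\qquad\beta=\frac{\min\{\theta,3/4\}}{2\theta-1}.
\end{equation}
In particular, if $\theta<7/8$, then statements (1)--(5) of Theorem~\ref{th:main} hold.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:K}, it suffices to consider a set $K$ from Lemma~\ref{le:speed} on which \eqref{eq:loj} holds. On this set, $\dot U\le-cb^2U^{2\theta}$. This gives the classical estimate
\begin{equation}\label{eq:energy}
U(y(\tau;y_0))\le\big((2\theta-1)cb^2\tau\big)^{-1/(2\theta-1)},\qquad y_0\in K.
\end{equation}
Apply \eqref{eq:speed} with initial condition $y(\tau/2;y_0)$ and elapsed time $\tau/2$. Then
\[
\norm{g(y(\tau;y_0))}\le C\big(\tau^{-\theta/(2\theta-1)}+\tau^{-3/(4(2\theta-1))}\big),
\]
which proves \eqref{eq:beta}. Moreover, $\beta>1$ if and only if $\theta<7/8$.
\end{proof}

For an analytic energy, only its order of vanishing needs to be checked.

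\begin{corollary}\label{co:order}
Let Assumptions~\ref{as:base} and~\ref{as:grad} hold with $U$ real analytic. If $U(y)\ge a\norm{y}^d$ near the origin, for some $a>0$ and $d<8$, then statements (1)--(5) of Theorem~\ref{th:main} hold.
\end{corollary}
\begin{proof}
We may assume that $d>2$. By the inequality of \citet{BL}, an analytic function with $U(0)=0$ satisfies $\norm{y}\,\norm{\nabla U(y)}\ge\frac12|U(y)|$ near the origin. Hence, \eqref{eq:loj} holds with $\theta=1-1/d<7/8$.
\end{proof}

\begin{remark}
Combining \eqref{eq:energy} with the usual bound $\norm{\nabla U}^2\le CU$ gives an integrable envelope only for $\theta<3/4$. That range contains no degenerate minimum. Indeed, \L{}ojasiewicz's length estimate turns \eqref{eq:loj} into $U\ge a\norm{y}^{1/(1-\theta)}$, whereas nonnegativity forces $U=O(\norm{y}^4)$ on the kernel of $\nabla^2U(0)$.
\end{remark}

\subsection{Sharpness of the threshold}

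In the following systems, a trajectory can move slowly near an invariant axis for an arbitrarily long time and then leave it at a much higher speed. A gain that is large enough for the slow motion is too large for the fast one.

\begin{theorem}\label{th:sharp}(Polynomial gradient flows that admit no design with bounded velocity)
For an integer $k\ge2$, let
\[
P_k(y)=y_1^{4k}-y_1^ky_2^3+y_2^4,\qquad g=\nabla P_k.
\]
Then Assumptions~\ref{as:base}, \ref{as:tame} and~\ref{as:grad} hold, with $U=P_k$, and \eqref{eq:loj} holds with $\theta=1-1/(4k)$. For $K=[-1,1]^2$ and all $\tau\ge0$,
\begin{equation}\label{eq:lower}
E_K(\tau)\ge\tfrac14\big(1+4k(4k-2)\tau\big)^{-3k/(4k-2)},
\end{equation}
so the rate \eqref{eq:beta} is attained. Furthermore,
\begin{enumerate}
\item[(1)] no autonomous or non-autonomous design has bounded velocity;
\item[(2)] there are no Lyapunov function $V$ and continuous $\Psi:(0,\infty)\to(0,\infty)$ for which $\dot x=-\Psi(V(x))g(x)$ is fixed-time stable with a continuous right-hand side.
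\end{enumerate}
In particular, the case $k=2$ shows that neither $\theta=7/8$ in the last claim of Theorem~\ref{th:rate} nor $d=8$ in Corollary~\ref{co:order} can be allowed.
\end{theorem}
\begin{proof}
By Young's inequality, $P_k\ge\frac34y_1^{4k}+\frac14y_2^4$. Thus, $P_k$ is positive definite and radially unbounded, and $P_k\ge a\norm{y}^{4k}$ near the origin for some $a>0$. The identity
\[
y_1\frac{\partial P_k}{\partial y_1}+ky_2\frac{\partial P_k}{\partial y_2}=4kP_k
\]
gives $\norm{y}\,\norm{\nabla P_k}\ge4P_k$. Hence, the origin is the only critical point, it is globally asymptotically stable, and \eqref{eq:loj} holds with $\theta=1-1/(4k)$. Inequality \eqref{eq:angle} holds with $c=1/2$, and Assumption~\ref{as:tame} follows from Proposition~\ref{pr:tame}.

For $y_1>0$, put $u=y_2/y_1^k$. System \eqref{eq:base} reads
\begin{equation}\label{eq:planar}
\frac{dy_1}{d\tau}=-k\,y_1^{4k-1}(4-u^3),\qquad \frac{dy_2}{d\tau}=y_1^{3k}u^2(3-4u).
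\end{equation}
In the region $0<u\le1/2$, the coordinate $y_1$ decreases, $y_2$ increases, and $du/d\tau>0$. Consider the solution starting at $(1,\delta)$, with $0<\delta\le1/2$. While it stays in this region, $y_1^k\ge2y_2\ge2\delta$. Since it converges to the origin, it reaches $u=1/2$ at some first time $\tau_\delta$.

The crossing is transversal, so $\tau_\delta$ is continuous in $\delta$, and $\tau_{1/2}=0$. The solution starting at $(1,0)$ remains on the positive $y_1$-axis. By continuous dependence, $\tau_\delta\to\infty$ as $\delta\to0$. Thus, every $\tau\ge0$ equals $\tau_\delta$ for some $\delta$.

On $[0,\tau_\delta]$ we have $dy_1/d\tau\ge-4ky_1^{4k-1}$, and therefore
\[
y_1(\tau_\delta)\ge\big(1+4k(4k-2)\tau_\delta\big)^{-1/(4k-2)}.
\]
At time $\tau_\delta$, \eqref{eq:planar} gives $dy_2/d\tau=y_1^{3k}/4$. This proves \eqref{eq:lower}.

The exponent $3k/(4k-2)$ equals $\beta$, and it is at most one. Hence, $E_K$ is not integrable and $\ell>0$. Item (1) follows from Theorem~\ref{th:main}, and item (2) from Proposition~\ref{pr:any}.
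\end{proof}

\begin{remark}
The threshold is a worst-case one: for $dy/d\tau=-y^7$ the envelope is integrable. The obstruction in Theorem~\ref{th:sharp} concerns bounds that are uniform in the initial condition, and it is specific to the two types of gain considered here. The normalized flow $\dot x=-\nabla P_k/\norm{\nabla P_k}^p$, of the type studied by \citet{GP}, is continuous and locally finite-time stable if $2-1/\theta<p<1$.
\end{remark}

\begin{remark}
In Theorem~\ref{th:rate}, $C^4$ cannot be replaced by $C^3$. Let $U=P_2^{\varrho}$ with $3/4<\varrho<1$, and let $g=\nabla U$. The function $U$ is weighted homogeneous of degree $8\varrho>6$ for the weights $(1,2)$, so it is $C^3$. It satisfies \eqref{eq:loj} with $\theta=1-1/(8\varrho)<7/8$. In the region $0<u\le1/2$, the field \eqref{eq:planar} is multiplied by a factor comparable to $y_1^{8\varrho-8}$. Thus, $dy_1/d\tau\ge-Cy_1^{8\varrho-1}$, and the speed at the crossing is at least $y_1^{8\varrho-2}/C$. The argument above then gives $E_K(\tau)\ge1/(C(1+\tau))$.
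\end{remark}

\section{Examples of fixed-time stable systems with bounded velocity}

\subsection{Examples of autonomous systems with a continuous right-hand side}

The energy itself is not always a suitable argument for the gain. For the gradient flow of $U=y_1^4+y_2^2$, bounded velocity on the second axis forces $\Psi(U)\le CU^{-1/2}$ near the origin. Then $|\dot x_1|\le C|x_1|$ on the first axis, which rules out finite-time convergence. The following design has a closed form and applies to this example with $\theta=3/4$.

\begin{proposition}
Let $U\in C^4(\R^n)$ be positive definite and radially unbounded, with fourth derivatives along unit vectors bounded in absolute value by $M\ge1$. Suppose that $\norm{\nabla U}\ge b\min\{U,1\}^\theta$ on $\R^n$, where $b>0$ and $3/4\le\theta<7/8$. Let
\[
V=\norm{\nabla U}^2+3\sqrt M\,U^{3/2},\qquad \Hc(z)=b_1(Mz/3)^{1/3}\min\{z,1\}^{4\theta/3},
\]
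where $b_1=\min\{1/2,\ b^2(36M)^{-2\theta/3}\}$. Then, for $(4\theta-2)/3<p<1/2$, the system
\[
\dot x=-\frac\gamma{T_c}\big(V(x)^{-p}+V(x)\big)\nabla U(x),\qquad \gamma=\int_0^\infty\frac{dz}{(z^{-p}+z)\Hc(z)},
\]
has a continuous right-hand side and is fixed-time stable with $T_c$ as an UBST.
\end{proposition}
\begin{proof}
Fix $y\ne0$. Let $v=\norm{\nabla U(y)}$, $\xi=\nabla U(y)/v$ and $\kappa=\xi^T\nabla^2U(y)\xi$. By Taylor's formula, there is $a\in\R$ such that
\[
0\le U(y-s\xi)\le U-vs+\tfrac12\kappa s^2+as^3+\tfrac M{24}s^4\qquad\text{for all }s\in\R.
\]
Adding eight times this inequality at $s$ to the inequality at $-2s$ gives $9U-6vs+6\kappa s^2+Ms^4\ge0$. With $s=(U/M)^{1/4}$, this becomes
\[
\kappa\ge A-\tfrac53B,\qquad A=v(M/U)^{1/4},\quad B=\sqrt{MU}.
\]
Hence, along the gradient flow, $\dot V=-v^2(2\kappa+\frac92B)\le-v^2(2A+B)$. Moreover,
\[
(2A+B)^3\ge12A^2B+B^3\ge MV/3.
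\]
Either $v^2\ge V/2$ or $U\ge(V/(6\sqrt M))^{2/3}$. In both cases, $v^2\ge b_1\min\{V,1\}^{4\theta/3}$. Therefore, $\dot V\le-\Hc(V)$.

The lower bound on $p$ makes $\gamma$ finite, so the system is of the form \eqref{eq:aut}. Its right-hand side has norm at most $\gamma(V^{1/2-p}+V^{3/2})/T_c$, which tends to zero at the origin.
\end{proof}

\begin{example}\label{ex:scalar}
Without Assumption~\ref{as:tame}, the autonomous construction applies to strictly more systems than the non-autonomous one. Let $g(y)=y^3\sin^2(1/y)+y^5$ on $\R$. With $V=|y|$ and $\Hc=g$, the design \eqref{eq:aut} is $\dot x=-\operatorname{sign}(x)/(T_c\Phi(|x|))$. It is continuous if $\Phi(0^+)=\infty$.

On the other hand, $u=1/y(\tau;1)$ satisfies $du/d\tau=u^{-1}\sin^2u+u^{-3}$. For each integer $j\ge1$, this is at most $2j^{-3}$ on $[j\pi,j\pi+1/j]$. Crossing that interval therefore takes a time of at least $j^2/2$. During this time $E_{[-1,1]}\ge((j+\frac12)\pi)^{-3}$, because the point $u=(j+\frac12)\pi$ is visited later. Summing over $j$ shows that the envelope is not integrable. Thus, no non-autonomous design has bounded velocity.
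\end{example}

\subsection{Examples of non-autonomous systems with vanishing velocity}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
 & $\Phi(\tau)$ & $\Psi(t)$ & Conditions\\
\hline
\textit{(i)} & $(\alpha-1)^{-1}(1+\tau)^{-\alpha/(\alpha-1)}$ & $(\alpha-1)\zeta^{-\alpha}$ & $\alpha>\beta/(\beta-1)$\\
\hline
\textit{(ii)} & $(e+\tau)^{-1}(\log(e+\tau))^{-2}$ & $\zeta^{-2}\exp(1/\zeta)$ & none\\
\hline
\end{tabular}
\caption{Densities and time-varying gains, with $\zeta=1-t/T_c$ and $\beta$ as in \eqref{eq:beta}.}
\label{tab:gains}
\end{table}

\begin{proposition}\label{pr:gains}
Under the conditions of Theorem~\ref{th:rate} with $\theta<7/8$, the design \eqref{eq:nonaut} with either gain in Table~\ref{tab:gains} has vanishing velocity.
\end{proposition}
\begin{proof}
Integrating the densities gives $\zeta=(1+\tau)^{-1/(\alpha-1)}$ and $\zeta=1/\log(e+\tau)$, respectively, at $t=\psi(\tau)$. This yields the listed gains. In both cases $\tau^{-\beta}/\Phi(\tau)\to0$, so the claim follows from \eqref{eq:vel} and \eqref{eq:beta}.
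\end{proof}

\begin{remark}
For $3/4\le\theta<7/8$, the condition in row \textit{(i)} reads $\alpha>3/(7-8\theta)$. The gain in row \textit{(ii)} works for all systems covered by Proposition~\ref{pr:gains}, without knowledge of $U$ or $\theta$.
\end{remark}

\subsection{Examples of second order systems}

The results also apply to momentum-based optimization dynamics. As before, the gain multiplies the whole vector field.

\begin{proposition}
Let $P$ be a positive definite, radially unbounded $C^5$ function whose only critical point is the origin. Suppose that $\norm{\nabla P}\ge bP^\theta$ near the origin, where $b>0$ and $1/2<\theta<7/8$. Let $D$ be a constant matrix with $D+D^T$ positive definite. Then the base system
\[
\frac{dq}{d\tau}=w,\qquad \frac{dw}{d\tau}=-Dw-\nabla P(q)
\]
satisfies the conditions of Theorem~\ref{th:rate} with the same $\theta$. In particular, statements (1)--(5) of Theorem~\ref{th:main} hold.
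\end{proposition}
\begin{proof}
Assumption~\ref{as:base} follows from LaSalle's principle applied to $P+\frac12\norm{w}^2$. Following \citet{HJ}, consider the $C^4$ function
\[
U=P+\tfrac12\norm{w}^2+\varepsilon\ip{\nabla P}{w}.
\]
Near the origin, $\nabla^2P$ is bounded and $\norm{\nabla P}^2\le CP$. Put $\nu^2=\norm{w}^2+\norm{\nabla P}^2$. For small $\varepsilon>0$, the function $U$ is comparable to $P+\norm{w}^2$, and $\nu/2\le\norm{\nabla U}\le2\nu$. Also, $\norm{g}\le C\nu$ and
\[
\ip{\nabla U}{g}=w^TDw+\varepsilon\norm{\nabla P}^2+\varepsilon\ip{\nabla P}{Dw}-\varepsilon\,w^T\nabla^2P\,w\ge\nu^2/C.
\]
This gives \eqref{eq:angle}. Finally, $U^\theta\le C(P^\theta+\norm{w}^{2\theta})\le C\nu$ near the origin, which gives \eqref{eq:loj}.
\end{proof}

\section{Conclusions and future work}

Under Assumption~\ref{as:base}, integrability of the speed envelope characterizes the systems that a time-varying gain can make fixed-time stable with bounded velocity. For analytic or semialgebraic vector fields, it also characterizes those for which the autonomous construction can be continuous. For gradient-like systems with a $C^4$ energy, it holds whenever the \L{}ojasiewicz exponent is below $7/8$, and it can fail at $7/8$ for a planar polynomial. Two problems remain open here: an algebraic test for integrability above the threshold, and a corresponding criterion for bounded higher derivatives, as needed for chains of integrators.

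\appendix

\section{Local maxima of the speed}

\begin{proposition}\label{pr:tame}
Let Assumption~\ref{as:base} hold. If $g$ is real analytic or semialgebraic in a neighborhood of the origin, then Assumption~\ref{as:tame} holds.
\end{proposition}
\begin{proof}
Otherwise, $h=\norm{g}^2$ has nonzero critical points $y_j\to0$. Their critical values are positive and tend to zero.

If $g$ is analytic, the gradient inequality of \citet{Loj} states that $\norm{\nabla h}\ge a|h|^\vartheta$ near the origin, for some $a>0$ and $\vartheta\in(0,1)$. This is a contradiction.

If $g$ is semialgebraic, so is the critical set of $h$ in a small punctured ball. This set is a finite union of connected smooth manifolds \citep{BCR}, and $h$ is constant on each of them. There are thus only finitely many critical values, which is again a contradiction.
\end{proof}

\section{A result on the construction of densities}

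\begin{proposition}\label{pr:major}
Let $r:[0,\infty)\to(0,\infty)$ be non-increasing and integrable. Then there is a non-increasing Lipschitz function $m:[0,\infty)\to(0,\infty)$ with $\int_0^\infty m(s)\,ds=1$ and $r(s)/m(s)\to0$ as $s\to\infty$.
\end{proposition}
\begin{proof}
Monotonicity and integrability imply $sr(s)\to0$. Choose $1\le s_1<s_2<\cdots$ such that $s_jr(s_j)+\int_{s_j}^\infty r(s)\,ds\le2^{-j}$, and let
\[
m_0(s)=\sum_{j\ge1}r(\max\{s,s_j\}),\qquad s\in\R.
\]
This function is positive, non-increasing, bounded by one and integrable on $[0,\infty)$. Moreover, $m_0\ge jr$ on $[s_j,\infty)$. The average $\int_{s-1}^sm_0(\xi)\,d\xi$ is Lipschitz, non-increasing, integrable on $[0,\infty)$ and at least $m_0(s)$. Normalizing it gives $m$.
\end{proof}

\end{document}
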